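# Suspicion-based Fault-tolerance Takes $(\log 1/\varepsilon)^{\Theta(k)}$ Loss Evaluations on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeno tolerates a faulty majority whose members change in every round, because its server evaluates the loss for every gradient it receives. We ask how far this validation work can be reduced. Suppose $q$ of $m$ workers are faulty, let $k=\lfloor m/(m-q)\rfloor$, and let the loss be smooth and convex. For $k\ge 9$, we construct losses on which any server needs $(\log 1/\varepsilon)^{k-8-o(1)}$ evaluations to reach accuracy $\varepsilon$, even with exact correct gradients and unlimited communication. We also prove that $O_k((\log 1/\varepsilon)^{3k+2})$ evaluations suffice in every dimension when communication is not charged. The optimal cost is therefore polylogarithmic, with an exponent linear in $k$.

## 1. Introduction

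A server cannot outvote a faulty majority, so it needs information of its own. In Zeno (Xie et al., 2019), that information is the loss. The server scores each of the $m$ reported gradients by the decrease it produces, at a price of $m+1$ loss evaluations per iteration. The faulty set may change between iterations, so a worker that passes one test cannot be trusted in the next.

It seems unavoidable, then, that the server checks every step. On smooth convex problems, checking every step of the accelerated gradient method (Nesterov, 1983) takes order $\varepsilon^{-1/2}$ evaluations for fixed $m$. In high dimension, that many steps are needed even with trusted gradients (Nemirovski & Yudin, 1983).

We show that the number of checks can be exponentially smaller than the number of steps, and we bound how small it can be. Our starting point is that at most $k=\lfloor m/(m-q)\rfloor$ different vectors can each be reported by $m-q$ workers. Hence the losses consistent with all reports form a family whose gradients take at most $k$ values at each point. Gradients of different members may coincide in some places and differ in others, so the family can be very large. The question is how many essentially different minimizers it can have.

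Our contributions are:

- A lower bound of $\Omega_k\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{k-8}\big)$ loss evaluations for every randomized server, from an explicit family of smooth convex losses.
- An upper bound of $O_k(\log^{3k+2}(1/\varepsilon))$ evaluations, independent of the dimension.
- The same bounds for the logarithm of the number of models that a server must output if it never evaluates the loss. For fixed $k\ge9$, the optimal list size is quasi-polynomial in $1/\varepsilon$ and is not polynomial.

The upper bound is information-theoretic. Its number of communication rounds is independent of the dimension, but we have no practical bound on it.

## 2. Related Work

Majority-based rules (Blanchard et al., 2017; Yin et al., 2018) need no validation but require $q<m/2$. Dorfman et al. (2024) study changing faulty sets under the same restriction.

Methods for a faulty majority use trusted data in every iteration (Xie et al., 2019; 2020; Cao & Lai, 2019; Molodtsov et al., 2025). Shestakov et al. (2026) combine a trusted objective with random sketches. Liu et al. (2023) give minimax bounds for estimating a single gradient from trusted and untrusted samples. Molodtsov et al. (2025) also point out a gap in the treatment of validation noise in Zeno's convergence proof. We use only Zeno's model. We know of no earlier dimension-free bound in this model that is subpolynomial in $1/\varepsilon$, and of no growing lower bound that survives unlimited communication.

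Returning several candidates is the list-decodable approach of Balcan et al. (2008) and Charikar et al. (2017). The closest work is by Diakonikolas et al. (2024). They observe that following every candidate gradient produces exponentially many solutions, and they avoid this when the corruption is independent of the query point. We allow arbitrary corruption and use convexity instead. Moving work from a weak verifier to several provers, one of them honest, is the subject of refereed delegation (Canetti et al., 2013). There the honest prover stays the same throughout.

Several of our tools are classical. The lower bound uses a maximum of affine functions with staggered offsets (Nemirovski & Yudin, 1983), smoothed as in Nesterov (2005). The upper bound uses steps in the style of Frank & Wolfe (1956), an energy increment argument (Szemerédi, 1978), and central cuts (Levin, 1965; Newman, 1965). The counters in both proofs resemble those used for parity games (Calude et al., 2017).

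## 3. Model

The server must minimize an unknown loss $F:\mathbb R^d\to\mathbb R$. It may perform two kinds of operation, in any order.

**Definition 1 (Rounds and Evaluations).** In a *round*, the server broadcasts a point $x$ and receives $m$ vectors. At least $m-q\ge1$ of them equal $\nabla F(x)$. The remaining vectors, and the identities of their senders, are chosen by an adversary who knows $F$ and the history. In an *evaluation*, the server chooses $x$ and learns $F(x)$.

This is Zeno's failure model without sampling noise. Removing the noise strengthens the lower bound. Section 5.3 restores it for the upper bound.

**Definition 2 (Validation Complexity).** A point $x$ is *$\varepsilon$-optimal* if $F(x)-\min F\le\varepsilon$. Let $N(\varepsilon)$ be the least number of evaluations with which a randomized server finds such a point with probability at least $2/3$. The guarantee must hold in every dimension, for every adversary, and for every $F$ satisfying Assumption 1 below. The server may use any finite number of rounds and unlimited computation.

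Let $\Lambda(\varepsilon)$ be the least size of a list that contains an $\varepsilon$-optimal point under the same conditions, when no evaluation is allowed.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $m,\ q$ | Numbers of workers and of faulty workers |
| $k$ | $\lfloor m/(m-q)\rfloor$, which equals $m$ when one worker is correct |
| $h$ | $\lceil\log_2(1/\varepsilon)\rceil$, where $\varepsilon\le 1/2$ |
| $\mathbb B$ | Closed Euclidean unit ball |
| $O_k,\ \Omega_k$ | Bounds whose constants depend only on $k$ |

## 4. Methodology

Both bounds concern the following object.

**Definition 3 ($k$-valued Family).** A family $\mathcal F$ of differentiable functions is *$k$-valued* if $\{\nabla F(x):F\in\mathcal F\}$ has at most $k$ elements for every $x$.

If $F$ belongs to a $k$-valued family, the adversary can divide the workers into $k$ groups of size at least $m-q$ and have each group report one of the values. The messages then say nothing about which member is the loss.

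For the lower bound, we hide a leaf of a binary tree of depth $D$. The loss penalizes weight placed on vertices off the path to that leaf. With equal penalties, leaves that branch off at different depths would have different gradients. We amplify the penalties according to an $r$-digit counter, so that only $r+8$ gradients occur at any point. The logarithm of the largest amplification is roughly $D^{1/r}$, which allows $D$ to be roughly $h^r$.

For the upper bound, we put a prior on a $k$-valued family and move toward the mean of its minimizers. When progress stops, some members object to the direction of movement. We keep them as *witnesses*, and condition the prior so that their gradients stay different from those of later objectors. Persistent failure to make progress would create $k+1$ different gradients at one point. It follows that some point is nearly optimal for a sizable part of the prior. Algorithm 1 turns this fact into a protocol.

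> **Algorithm 1 (Server)**
>
> 1. Using rounds only, find a subspace of bounded dimension that contains a nearly optimal point.
> 2. Broadcast a fine net of its unit ball. Choose a $k$-valued family $\mathcal F$ that approximates the losses consistent with the replies.
> 3. Draw a list $X$ from the distribution that Theorem 2 provides for $\mathcal F$.
> 4. While $X\neq\emptyset$, take the point $x$ of Lemma 6, identify its gradient $g$ with at most $k+1$ evaluations, and delete all $p\in X$ with $\langle g,p-x\rangle\ge0$.
> 5. Return the point $x$ from step 4 with the smallest loss.

The workers behave exactly as in Zeno.

## 5. Theoretical Guarantees

### 5.1. Assumptions

**Assumption 1 (Smooth Convex Loss).** $F$ is convex, $\nabla F$ is $1$-Lipschitz, and $F$ has a minimizer in $\mathbb B$.

This is the convex case of Zeno's smoothness assumption, after scaling. For smoothness $L$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(LR^2)$.

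Let $\mathcal C$ be the class of convex functions on $\mathbb B$ whose minimum is $0$ and whose gradient is $1$-Lipschitz with norm at most $2$. Subtracting the minimum puts every loss satisfying Assumption 1 in $\mathcal C$.

### 5.2. Validation Guarantees

All proofs are in the appendix.

**Theorem 1.** Let $k\ge9$. As $\varepsilon\to0$, both $N(\varepsilon)$ and $\log\Lambda(\varepsilon)$ are
$$\Omega_k\big((h/\log h)^{k-8}\big).$$
The bound on $N(\varepsilon)$ holds even if each evaluation also returns the true gradient.

The converse rests on a geometric statement.

**Theorem 2.** Let $k\ge2$, and let $\mathcal F\subseteq\mathcal C$ be $k$-valued, in any dimension. There is a probability distribution $\nu$ on $\mathbb B$ such that
$$\nu\{x:F(x)\le2\varepsilon\}\ge 2^{-O_k(h^{3k+2})}\qquad\text{for every }F\in\mathcal F.$$

**Theorem 3.** For $k\ge2$, both $N(\varepsilon)$ and $\log\Lambda(\varepsilon)$ are $O_k(h^{3k+2})$. Algorithm 1 attains these bounds with success probability at least $6/7$. Its number of rounds is bounded in terms of $m$ and $\varepsilon$. It tolerates errors of some size $\xi(m,\varepsilon)>0$ in all correct messages and evaluations.

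**Corollary 1.** For fixed $k\ge9$,
$$k-8\ \le\ \liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ 3k+2 .$$

**Remark 1.** The lower bound needs both distinctive features of Zeno's model. With a correct majority, voting reveals the gradient and no evaluation is needed. With a fixed faulty set, the server can run gradient descent once for each worker and compare the results with $m$ evaluations.

**Remark 2.** In any fixed dimension, a grid of $\mathrm{poly}(1/\varepsilon)$ points contains an $\varepsilon$-optimal point. By Theorem 1, lists must be superpolynomial when $k\ge10$. At $k=9$ the theorem gives only $\exp(\Omega(h/\log h))$, so the claim of non-polynomial list size in Section 1 is established for $k\ge10$. In that range, Theorem 2 cannot come from a reduction to a dimension that depends only on $k$.

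### 5.3. Implementation Details: Rounds and Sampling Noise

Suppose that sample losses and sample gradients are unbiased and have known bounded variances. Algorithm 1 performs a bounded number of operations. By Chebyshev's inequality and a union bound, large enough worker and server batches make all sampling errors at most $\xi$ with probability $0.9$. The upper bound then counts evaluations of a minibatch loss, the operation that Zeno performs $m+1$ times per iteration.

We do not claim a saving in samples or in running time. The tolerance $\xi$ and the number of rounds come from a compactness argument.

## 6. Conclusion

On smooth convex losses, the validation needed against a changing faulty majority is polylogarithmic in the accuracy, and its exponent grows linearly with the inverse fraction of correct workers. The exact exponent remains open, and our lower bound says nothing for $k\le8$. It is also open whether polylogarithmic validation is possible with polynomially many rounds.

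# Appendix

## A. Proofs

### A.1. Preliminaries

**Smoothed maximum.** For a vector $y$, let
$$\operatorname{smax}(y)=\max_{\omega}\Big(\langle\omega,y\rangle-\tfrac18\|\omega\|^2\Big),$$
where $\omega$ ranges over probability vectors. This function is convex and lies between $\max_i y_i-\frac18$ and $\max_i y_i$. Its gradient is the maximizer $\omega$ and is $4$-Lipschitz.

The maximizer has the form $\omega_i=4(y_i-t)_+$ for some $t$. Since $\omega_i\le1$, it is supported on the *active* entries, meaning those greater than $\max_i y_i-\frac14$. Thus the active entries determine both the value and $\omega$. Adding a common constant to them leaves $\omega$ unchanged.

**Counter.** Fix integers $r\ge1$ and $\beta\ge2$, and let $D=\beta^r-1$. Write $j\in\{1,\dots,D\}$ in base $\beta$. If its lowest nonzero digit is in position $p\in\{0,\dots,r-1\}$ and has value $c$, set $\ell_j=p\beta+c$. Then $1\le\ell_j<r\beta$.

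**Lemma 1 (Few Suffix Maxima).** For each $n\le D$, at most $r$ indices $i\le n$ satisfy $\ell_i=\max_{i\le l\le n}\ell_l$.

*Proof.* Suppose two such indices $i<i'$ have the same position $p$. Since $\ell_i\ge\ell_{i'}$, the digit of $i$ in position $p$ is at least that of $i'$. So they differ in a higher digit, and a multiple $l$ of $\beta^{p+1}$ lies between them. Then $\ell_l>\ell_i$, a contradiction. Each position therefore contributes at most one index. ∎

### A.2. The lower bound

Let $\Gamma=100D^3$ and $H=r\beta$. There is one coordinate $x_w$ for each nonempty binary string $w$ of length at most $D$, and we set $x_\emptyset=1$. Write $w^-$ for $w$ without its last bit, $u\preceq w$ if $u$ is a prefix of $w$, and $|w\wedge\theta|$ for the length of the longest common prefix. Define
$$a_w(x)=D+1-|w|-Dx_w,\qquad c_w(x)=\Gamma^{\ell_{|w|}}\Big(x_w-\frac{|w|}{8D^2}\Big).$$

For $\theta\in\{0,1\}^D$, let $F_\theta$ be the smoothed maximum of the following affine *pieces*, where $w$ ranges over nonempty strings:

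- the *common* pieces $\frac14$, $\ -\Gamma^{H+2}x_w$, and $\Gamma^{H+2}(x_w-x_{w^-})$;
- the pieces $a_w$ for $w\preceq\theta$;
- the pieces $c_w-|w\wedge\theta|$ for $w\not\preceq\theta$.

**Lemma 2 (Separated Minimizers).** Each $F_\theta$ is convex, has an $L$-Lipschitz gradient with $L=40\,\Gamma^{2H+4}$, and has a minimizer of norm $\sqrt D$. No point is $\frac18$-optimal for two different $\theta$.

*Proof.* The coefficient matrix of the pieces has at most two nonzero entries per row and five per column, each of size at most $\Gamma^{H+2}$. Its squared operator norm is at most $10\,\Gamma^{2H+4}$, which gives $L$.

At the indicator vector of the prefixes of $\theta$, every nonconstant piece is at most $0$. Only the constant piece is active there. This vector is therefore a minimizer, with value $\frac18$.

If $x$ is $\frac18$-optimal for $\theta$, all pieces of $F_\theta$ are at most $\frac38$ at $x$. From $a_\theta(x)\le\frac38$ we get $x_\theta\ge\frac5{8D}$, so $c_\theta(x)\ge\Gamma/(2D)>D+1$. For $\theta'\ne\theta$, the piece $c_\theta-|\theta\wedge\theta'|$ of $F_{\theta'}$ then exceeds $1$. Hence $x$ is not $\frac18$-optimal for $\theta'$. ∎

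**Lemma 3 (Few Gradients).** The family $\{F_\theta\}$ is $(r+8)$-valued. For each $x$ there is a leaf $u(x)\in\{0,1\}^D$ such that $F_\theta(x)$ and $\nabla F_\theta(x)$ depend on $\theta$ only through $|u(x)\wedge\theta|$.

*Proof.* Fix $x$, and let $v=\max_w\max(-x_w,\ x_w-x_{w^-})$.

Suppose first that $v\ge1/\Gamma$. Every piece that is not common is at most $\Gamma^H(1+Dv)\le\Gamma^{H+2}v-1$. Only common pieces are active, and both claims hold. From now on $v<1/\Gamma$, so
$$-1/\Gamma<x_w\le2,\qquad x_w\le x_u+D/\Gamma\quad\text{whenever }u\preceq w. \tag{1}$$

Let $M(u)=\max_{w\succeq u}c_w(x)$. Starting from $u_0=\emptyset$, let $u_j$ be a child of $u_{j-1}$ with the larger value of $M$, and let $\bar u_j$ be the other child. Put $u(x)=u_D$ and
$$Q_j=M(u_j)-(j-1),\qquad\text{so that }Q_{j+1}\le Q_j-1.$$

A leaf $\theta\ne u_D$ has *type* $j$ if $\bar u_j\preceq\theta$. Its pieces fall into four groups.

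1. The common pieces and, for each $i<j$, the piece $a_{u_i}$ and the pieces $c_w-(i-1)$ with $w\succeq\bar u_i$. Their maximum $P_j\ge\frac14$ is nondecreasing in $j$.
2. The pieces $c_w-(j-1)$ with $w\succeq u_j$. Their maximum is $Q_j$.
3. The remaining $c$-pieces. These have $w\succeq\bar u_j$ and $|w\wedge\theta|\ge j$. They are at most $Q_j-1$ and are never active.
4. The pieces $a_w$ with $\bar u_j\preceq w\preceq\theta$.

Let $j_1$ be the first $j$ with $M(u_j)\le3D$, and let $j_2$ be the first $j$ with $Q_j\le P_j+\frac14$. Either is $\infty$ if no such $j$ exists.

*The type determines the active pieces.* If $j<j_1$, then $Q_j>2D+1$, while every $a_w$ is at most $D+0.01$. So no $a$-piece is active.

If $j\ge j_1$, let $w\in\{u_{j_1},\bar u_{j_1}\}$ be the prefix of $\theta$ of length $j_1$. Then $c_w\le3D$, so $Dx_w\le0.16$ and $a_w\ge D-j_1+0.84$. By (1), every longer string $w'$ has $a_{w'}\le D-j_1+0.01$, so $a_{w'}$ is inactive.

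Thus group 4 contributes nothing, except possibly $a_{\bar u_{j_1}}$ when $j=j_1$. Groups 1 and 2 depend only on the type. This proves the second claim. We now count gradients over the types $j\notin\{j_1,j_2\}$.

*Types $j>j_2$.* For $i>j_2$ we have $Q_i\le P_{j_2}-\frac34$. So group 2 is inactive, as are the $c$-pieces of group 1 with $i>j_2$. What remains are the common pieces, the $c$-pieces of group 1 with $i\le j_2$, and, when $j>j_1$, the pieces $a_{u_i}$ with $i\le j_1$. These types give at most two gradients.

*Types $j<j_2$.* Only pieces of group 2 are active. They share one offset, so the gradient is determined by
$$A_j=\{w\succeq u_j:\ c_w>M(u_j)-\tfrac14\}.$$
Consider consecutive types $j$ and $j+1$ below $j_2$. If $A_{j+1}\ne A_j$, then $A_j$ contains either $u_j$ or some $w\succeq\bar u_{j+1}$. In the second case, either $j+1=D$ or
$$P_{j+2}>M(u_j)-\tfrac14-j\ge Q_{j+2}.$$
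So $j+1$ is the last type below $j_2$, and the second case occurs at most once.

Call $j<j_2$ a *record* if $u_j\in A_j$. If there are records, let $n$ be the largest. Since $M(u_n)\ge Q_n>\frac14$, we have $c_{u_n}>0$, that is, $x_{u_n}>n/(8D^2)$. By (1), every $l<n$ satisfies
$$\frac{\Gamma^{\ell_l}}{10D^2}\le c_{u_l}\le2\Gamma^{\ell_l}.$$
If $i<l<n$ and $\ell_l>\ell_i$, then $c_{u_l}\ge10D\,\Gamma^{\ell_i}>c_{u_i}+\frac14$, so $i$ is not a record. By Lemma 1 there are at most $r$ records below $n$. Hence $A_j$ changes at most $r+2$ times, and these types give at most $r+3$ gradients.

The types $j_1$ and $j_2$ and the leaf $u_D$ add at most three gradients. The total is at most $r+8$. ∎

**Proof of Theorem 1.** Take $r=k-8$. By Lemma 2, the functions $F_\theta(\sqrt D\,x)/(LD)$ satisfy Assumption 1. Their sets of $\varepsilon$-optimal points are disjoint if $\varepsilon\le1/(8LD)$. Since $\log(8LD)=O(r^2\beta\log\beta)$, we can take $\beta=\Omega_k(h/\log h)$. Then $D=\Omega_k((h/\log h)^{k-8})$.

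Choose $\theta$ uniformly. By Lemma 3, the adversary described after Definition 3 makes all messages independent of $\theta$. Without evaluations, a list of size $\Lambda$ succeeds with probability at most $\Lambda2^{-D}$. This proves the bound on $\Lambda(\varepsilon)$.

By Lemma 3 again, an evaluation can be simulated by a query that names a leaf $u$ and receives $|u\wedge\theta|$. We treat the output as one further query, naming the leaf for which it is $\varepsilon$-optimal, if there is one.

After any sequence of queries, $\theta$ is uniform among the extensions of a known prefix. A query that does not extend this prefix has a predetermined answer. Any other query extends the prefix through the first mismatch, which adds at most $2$ bits in expectation. Success after $N$ evaluations requires the prefix to have length $D$ after $N+1$ queries. By Markov's inequality, this has probability at most $2(N+1)/D$. Hence $N\ge D/3-1$. ∎

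### A.3. Geometry of $k$-valued families

We first consider a finite $k$-valued subfamily of $\mathcal C$ with an arbitrary prior. We represent the prior as Lebesgue measure $\pi$ on $\Theta=[0,1]$, with $\theta\mapsto F_\theta$ a step function, so that sets can be split in any proportion. For each function fix a minimizer $z_\theta\in\mathbb B$. All function values lie in $[0,4]$.

Write $\pi_S$ for $\pi$ conditioned on $S$. The *cost* of a subset $S'\subseteq S$ is $\log_2(1/\pi_S(S'))$. Costs add along nested subsets. For a measure $u$ on $\Theta$ with total mass $|u|\le1$, and for $y\in\mathbb B$, put
$$y\oplus u=y+\int(z_\eta-y)\,du(\eta)\in\mathbb B.$$
We use the constants
$$K=4(k+1)^2,\qquad \delta_{\max}=\frac1{2K},\qquad \delta_{\min}=\varepsilon\,\delta_{\max},\qquad \alpha=\frac1{32k^3K}.$$

Fix a level $\lambda\in[\varepsilon,4]$ and define
$$\Phi(g,x,\eta)=\langle g,z_\eta-x\rangle+\tfrac34\lambda .$$
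For any gradient $g$ of the family, $\Phi\le7$. By convexity,
$$F_\eta(x)\ge\tfrac34\lambda\quad\Longrightarrow\quad\Phi(\nabla F_\eta(x),x,\eta)\le0. \tag{2}$$
We call $\theta$ a *$\mu$-witness for $S$ at $x$* if $\Phi(\nabla F_\theta(x),x,\eta)\ge\mu$ for all $\eta\in S$.

**Lemma 4 (One Step).** There is a number $b_*=O_k(h)$, with $b_*\ge h$, for which the following holds. Suppose $F_\theta(y)\ge\frac34\lambda$ on at least half of $S$. Then there are a set $W\subseteq S$ of cost at most $b_*$, a length $\delta\in[\delta_{\min},\delta_{\max}]$, and a set $S'\subseteq W$ with $\pi_W(S')\ge\frac1{4k}$, such that at $x=y\oplus\delta\pi_W$:

1. $F_\theta(x)\le F_\theta(y)-\delta\lambda/2$ for all $\theta\in S'$.
2. If $\delta<\delta_{\max}$, some $C\subseteq W$ with $\pi_W(C)=\frac1{4k^2}$ consists of $\frac\lambda4$-witnesses for $S'$ at $x$.

*Proof.* Start with a set $W$ of relative measure at least $\frac1{2k}$ on which $F_\theta(y)\ge\frac34\lambda$ and $\nabla F_\theta(y)$ is constant. Let
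$$e_\theta(u)=F_\theta(y\oplus u)-F_\theta(y)+\tfrac12\lambda|u|.$$
For $\theta\in W$ and $u$ supported on $W$, smoothness and (2) give $e_\theta(u)\le|u|(2|u|-\lambda/4)$. This is negative for $0<|u|<\lambda/8$.

Let $\delta(W)$ be the least $t\in(0,\delta_{\max}]$ with
$$\pi_W\{\theta:e_\theta(t\pi_W)\ge0\}\ge\frac1{4k},$$
and let it be $\delta_{\max}$ if there is no such $t$. Then $\delta(W)\ge\delta_{\min}$, and the same holds for every subset of $W$ of positive measure.

Write $\delta=\delta(W)$ and $x=y\oplus\delta\pi_W$. By continuity, the set $Z=\{\theta\in W:e_\theta(\delta\pi_W)>0\}$ has $\pi_W(Z)<\frac1{4k}$. If $\delta=\delta_{\max}$, take $S'=W\setminus Z$ and stop.

Otherwise, since there are at most $k$ gradients at $x$, there is $C\subseteq W$ with $\pi_W(C)=\frac1{4k^2}$ whose members have $e_\theta(\delta\pi_W)\ge0$ and a common gradient $g$ at $x$. Put
$$a(\eta)=\langle g,z_\eta-y\rangle+\lambda/2,\qquad \bar a=\int a\,d\pi_W.$$
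The tangent inequality at $x$ gives
$$e_\theta(u)\ge\int a\,du-\delta\bar a\qquad(\theta\in C,\ |u|\le1). \tag{3}$$
Taking $u=0$ shows that $\bar a\ge0$. Let $Y=\{\eta\in W:a(\eta)\ge\bar a/4\}$.

If $\pi_W(Y)\ge\frac1{2k}$, take $S'=Y\setminus Z$ and stop. Indeed, since $\delta\le\frac14$, every $\eta\in Y$ satisfies
$$\Phi(g,x,\eta)=a(\eta)-\delta\bar a+\tfrac12\delta\lambda+\tfrac14\lambda\ge\tfrac14\lambda.$$

If not, let $W'=C\cup Y$. Then $\pi_W(W')\le1/k$ and $\int_{W'}a\,d\pi_W\ge\frac34\bar a$. Set
$$t=\tfrac43\,\delta\,\pi_W(W')\le\tfrac23\delta.$$
By (3), $e_\theta(t\pi_{W'})\ge0$ on $C$. Also $\pi_{W'}(C)\ge\frac1{4k}$. Hence $\delta(W')\le\frac23\delta(W)$.

Replace $W$ by $W'$ and repeat. Since $\delta(W)\ge\delta_{\min}$ throughout, there are $O(h)$ replacements. Each costs at most $\log_2(4k^2)$. ∎

The next lemma makes witnesses persist under every move that is not too concentrated.

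**Lemma 5 (Persistent Witnesses).** There is a constant $c_k$ for which the following holds. Let $b\ge h$ and $\mu\ge\varepsilon4^{-k-1}$. Let $\gamma$ be a probability measure on $\mu$-witnesses for $S$ at $y$. Then some $S^*\subseteq S$ of cost at most $c_kh^2b$ has the property below.

Take any measure $u\le2^b\pi_{S^*}$ with $\delta_{\min}/2\le|u|\le\frac12$, and let $x=y\oplus u$. Call a vector $g$ *clear* if
$$u\{\eta:\Phi(g,x,\eta)<\mu/4\}\le\alpha|u|.$$
Then $\gamma\{\theta:\nabla F_\theta(x)\text{ is not clear}\}\le\alpha$.

*Proof.* For a witness $\theta$ and $t\in[0,1]$, define
$$\psi_\theta(t,z)=F_\theta(y+t(z-y))-F_\theta(y)+\tfrac34\lambda t,$$
$$J_\theta(S,t)=\min\{\psi_\theta(t,z):z\in\operatorname{conv}\{z_\eta:\eta\in S\}\}.$$
The witness property and the gradient bound give $\mu t\le J_\theta(S,t)\le7t$. By convexity, $J_\theta(S,t)/t$ is nondecreasing in $t$. Shrinking $S$ can only increase $J_\theta$.

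Let $\kappa=1+\alpha/20$, and let $\mathcal T$ be the set of integer powers of $\kappa$ in $[\delta_{\min}/4,1]$. The potential
$$\Psi(S)=\sum_{t\in\mathcal T}\int\ln\frac{J_\theta(S,t)}{\mu t}\,d\gamma(\theta)$$
lies between $0$ and $O_k(h^2)$. We show that if $S$ fails the property, some subset of cost $O_k(b)$ increases $\Psi$ by at least $(\alpha/k)\ln\kappa$. Repeating this proves the lemma.

Suppose the property fails for $u$, and put $s=|u|$. Then one vector $g$ that is not clear is the gradient at $x$ of a set $G$ of witnesses with $\gamma(G)\ge\alpha/k$. Define
$$a(\eta)=\Phi(g,y,\eta),\qquad \bar a=\frac1s\int a\,du,\qquad \bar z=\frac1s\int z_\eta\,du.$$
For $\theta\in G$, the tangent inequality at $x$ reads
$$\psi_\theta(t,z)\ge\psi_\theta(s,\bar z)+t\big(\langle g,z-y\rangle+\tfrac34\lambda\big)-s\bar a. \tag{4}$$
Since $\psi_\theta(s,\bar z)\ge J_\theta(S,s)\ge\mu s$, taking $t=0$ gives $\bar a\ge\mu$.

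Let $E=\{\eta:\Phi(g,x,\eta)<\mu/4\}$, so that $u(E)>\alpha s$. We have
$$\Phi(g,x,\eta)=a(\eta)-s\big(\bar a-\tfrac34\lambda\big)\ge a(\eta)-\bar a/2.$$
Hence $a\le\frac34\bar a$ on $E$. Let $S'=\{\eta\in S:a(\eta)\ge(1+\alpha/8)\bar a\}$. Using $a\le7$, we get
$$s\bar a\le(1+\alpha/8)\,s\bar a-\tfrac14\bar a\,u(E)+7u(S').$$
Thus $u(S')\ge\alpha\mu s/56$. Because $u\le2^b\pi_S$, the cost of $S'$ is at most $b+O_k(h)=O_k(b)$.

Since $\kappa^2\le1+\alpha/8$, the interval $[s/(1+\alpha/8),\,s]$ contains two points $t$ and $\kappa t$ of $\mathcal T$. For $\theta\in G$, inequality (4) gives
$$J_\theta(S',t)\ge\psi_\theta(s,\bar z)\ge J_\theta(S,s)\ge\kappa\,J_\theta(S,t).$$
No term of $\Psi$ decreases, so $\Psi(S')\ge\Psi(S)+(\alpha/k)\ln\kappa$. ∎

**Proposition 1 (Progress).** There is $B=O_k(h^{3k+1})$ such that the following holds. If $F_\theta(y)\le\lambda$ for all $\theta\in\Theta$, then some $x\in\mathbb B$ satisfies
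$$\pi\{\theta:F_\theta(x)\le(1-\delta_{\max}/2)\lambda\}\ge2^{-B}.$$

*Proof.* Define budgets by $b_{k+1}=b_*$ and
$$b_i=b_*+(h+1)\big(\log_2(8k)+c_kh^2b_{i+1}+b_{i+1}\big),\qquad i=k,\dots,1.$$
Let $B=b_1+\log_2(16k^2)$, which is $O_k(h^{3k+1})$. Suppose that the conclusion fails. Then for every $x$ and every $S$ with $\pi(S)\ge2^{-b_1}$,
$$\pi_S\{\theta:F_\theta(x)<\tfrac34\lambda\}\le\frac1{16k^2}. \tag{5}$$

**The process.** A step of length $\delta$ has *rank*
$$\lfloor\log_{2(k+1)}(\delta/\delta_{\min})\rfloor\in\{0,\dots,h\}.$$
We keep a stack of steps whose ranks are nonincreasing from bottom to top. Between iterations, a stack of height $j$ comes with *frames* $1,\dots,j+1$.

Frame $i$ consists of a point $y_i$, a set $S_i$, and sets $G^i_1,\dots,G^i_{i-1}$ of $\mu_i$-witnesses for $S_i$ at $y_i$, where $\mu_i=\lambda4^{-i}$. For $i\ge2$, the set $S_i$ has the property of Lemma 5 with budget $b_i$ and with $\gamma$ the average of the measures $\pi_{G^i_l}$. Initially the stack is empty, and frame 1 has $y_1=y$ and $S_1=\Theta$.

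Each iteration has three parts.

1. Apply Lemma 4 to the point and set of the top frame, obtaining $W,\delta,x,S'$. Stop if $\delta=\delta_{\max}$. Otherwise we also obtain $C$.
2. Pop all steps of strictly smaller rank and push the new step. If it lands in position $i$, denote its data by $W_i,\delta_i,C_i$, and discard all frames above $i$. Stop if $i=k+1$.
3. Build frame $i+1$ at $y_{i+1}=x$, as described below. The construction passes from $W_i$ to a subset of $S'$ at cost at most $\log_2(8k)$, and then applies Lemma 5 with budget $b_{i+1}$.

The following three facts hold for the part of the process run so far. They in turn justify the next construction of a frame.

**Fact A.** *Every set $W$ and every frame set produced during the life of frame $i$, including the $W$ of the step that discards it, has cost at most $b_i$ in $S_i$.*

We use downward induction on $i$. The first step costs at most $b_*$, which settles $i=k+1$. For $i\le k$, successive pushes at position $i$ have strictly increasing ranks, so there are at most $h+1$ of them. Each is followed by the construction of frame $i+1$, at cost at most $\log_2(8k)+c_kh^2b_{i+1}$, and by the life of that frame, at cost at most $b_{i+1}$. The total is at most $b_i$.

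In particular, (5) applies to all these sets, so the hypothesis of Lemma 4 always holds.

**Fact B.** *For each occupied position $i$, the steps taken since frame $i$ was built have total length at most $K\delta_i$.*

Let $\varrho$ be the rank at position $i$. All these steps have rank at most $\varrho$. After each one, read the ranks from position $i$ upward as a word. These words increase strictly in lexicographic order, so they are distinct.

A step of rank $\varrho-l$ leaves a nonincreasing word of length at most $k+1$, with letters in $[\varrho-l,\varrho]$ and last letter $\varrho-l$. There are at most $\binom{k+l+1}{l+1}\le(k+1)^{l+1}$ such words. Each such step has length at most $(2k+2)^{1-l}\delta_i$. Summing over $l\ge0$ gives $4(k+1)^2\delta_i=K\delta_i$.

**Fact C.** *Let $x$ be the point just reached in part 2. For each occupied position $i$ there is a set $\mathcal G_i$ of vectors such that:*

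- *(C1) For each $l<i$, all but a fraction $k\alpha$ of the $\theta\in G^i_l$ have $\nabla F_\theta(x)\in\mathcal G_i$.*
- *(C2) All but a fraction $\frac1{16k^2}$ of the $\eta\in W_i$ have $\Phi(g,x,\eta)\ge\mu_{i+1}$ for every $g\in\mathcal G_i$.*

We have $x=y_i\oplus u$, where $u$ starts at $0$ when frame $i$ is built and each step replaces it by $(1-\delta)u+\delta\pi_W$. Facts A and B give
$$\tfrac12\delta_i\,\pi_{W_i}\le u\le2^{b_i}\pi_{S_i},\qquad |u|\le K\delta_i\le\tfrac12 .$$
Let $\mathcal G_i$ consist of those gradients of the family at $x$ that are clear for $u$ and $\mu_i$. Lemma 5 gives (C1), which is vacuous for $i=1$. Since $|\mathcal G_i|\le k$, the exceptions in (C2) have $u$-measure at most $k\alpha K\delta_i$. Their $\pi_{W_i}$-measure is therefore at most $2k\alpha K=\frac1{16k^2}$.

**Building frame $i+1$.** Set
$$G^{i+1}_l=\{\theta\in G^i_l:\nabla F_\theta(x)\in\mathcal G_i\}\quad(l<i),\qquad G^{i+1}_i=C_i.$$
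Remove from $S'$ the exceptions in (C2). What remains has $\pi_{W_i}$-measure at least $\frac1{8k}$. All members of the sets $G^{i+1}_l$ are $\mu_{i+1}$-witnesses for it at $x$. Lemma 5 now supplies $S_{i+1}$.

**The contradiction.** The word of all ranks on the stack increases lexicographically, so the process stops. The successive frame sets are nested, and by Lemma 4 no step increases the loss of a surviving $\theta$.

Suppose the process stops with $\delta=\delta_{\max}$. Then $F_\theta(x)\le(1-\delta_{\max}/2)\lambda$ on a set of measure at least $2^{-b_1}/(4k)\ge2^{-B}$, contrary to our supposition.

So it stops at a point $x$ with $k+1$ occupied positions. Take the sets $\mathcal G_i$ of Fact C at this point. For each $l\le k+1$, we choose $\eta_l\in C_l$ such that:

- $F_{\eta_l}(x)\ge\frac34\lambda$;
- $\Phi(g,x,\eta_l)>0$ for every $g\in\mathcal G_l$;
- $\nabla F_{\eta_l}(x)\in\mathcal G_i$ for every $i$ with $l<i\le k+1$.

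By (5) and (C2), each of the first two conditions excludes at most a quarter of $C_l$. The third is vacuous for $l=k+1$. For $l\le k$, the chain $C_l=G^{l+1}_l\supseteq\dots\supseteq G^{k+1}_l$ loses at most a fraction $k^2\alpha$ of $C_l$, and (C1) at $x$ excludes at most another $k^2\alpha$. Since $2k^2\alpha<\frac14$, a choice exists.

By (2), the first two conditions give $\nabla F_{\eta_l}(x)\notin\mathcal G_l$. The third gives $\nabla F_{\eta_{l'}}(x)\in\mathcal G_l$ for all $l'<l$. The $k+1$ gradients are therefore distinct, although the family is $k$-valued. ∎

**Proof of Theorem 2.** The class $\mathcal C$ is compact in the $C^1$ norm by the Arzelà–Ascoli theorem. Choose a finite $\varepsilon$-net $\mathcal F_0\subseteq\mathcal F$ in the uniform norm, and any prior on $\mathcal F_0$.

Start from $\lambda=4$ and apply Proposition 1 repeatedly, each time conditioning the prior on the set it provides. After $O_k(h)$ applications the level is at most $\varepsilon$. Thus some $x$ satisfies $F(x)\le\varepsilon$ with prior probability at least $2^{-B'}$, where $B'=O_k(h^{3k+2})$ does not depend on the prior.

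Only finitely many sets $\{F\in\mathcal F_0:F(x)\le\varepsilon\}$ occur as $x$ varies. The minimax theorem for finite games gives a distribution $\nu$ with $\nu\{x:F(x)\le\varepsilon\}\ge2^{-B'}$ for every $F\in\mathcal F_0$. Passing from the net to $\mathcal F$ replaces $\varepsilon$ by $2\varepsilon$. ∎

### A.4. The protocol

To search a list with logarithmically many evaluations, we need a cut whose quality depends on $k$ and not on the dimension.

**Lemma 6 (Central Cut).** Let $\mathcal F\subseteq\mathcal C$ be $k$-valued, and let $X\subset\mathbb B$ be finite and nonempty. There is $x\in\operatorname{conv}X$ such that, for every $F\in\mathcal F$, at least $|X|/k$ points $p\in X$ satisfy $\langle\nabla F(x),p-x\rangle\ge0$.

*Proof.* Call $p\in X$ *low at $x$* if, for every $F\in\mathcal F$, at least $|X|/k$ points $p'\in X$ satisfy $\langle\nabla F(x),p'-p\rangle\ge0$. Each gradient value at $x$ disqualifies fewer than $|X|/k$ points, so some point is low. For fixed $p$, the set of $x$ at which $p$ is low is closed, because gradients are continuous.

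Map each $x\in\operatorname{conv}X$ to the convex hull of its low points. This map has nonempty convex values and a closed graph. By Kakutani's theorem (1941), such a map on a compact convex set has a fixed point $x$. For each $F$, some low point $p$ then has $\langle\nabla F(x),p-x\rangle\ge0$, and the claim follows. ∎

**Proof of Theorem 3.** We reach accuracy $4\varepsilon$, which suffices after rescaling $\varepsilon$. Let $\zeta=\varepsilon/20$. Correct messages and evaluations may have error $\xi\le\zeta$, where $\xi$ is chosen small enough in terms of $m$ and $\varepsilon$.

*Step 1: reducing the dimension.* Grow a tree of depth $T=\lceil1/\varepsilon\rceil$ from the root $0$. At each internal node $x$, broadcast $x$. For each reply $v$, create the child $\Pi(x-v)$, where $\Pi$ is the projection onto $\mathbb B$. One branch uses only correct messages.

Exact projected gradient descent with step size $1$ has error at most $1/(2T)$ after $T$ steps (Beck & Teboulle, 2009, Theorem 3.1). Its update is nonexpansive, so the correct branch ends within $T\xi$ of the exact iterate. For small $\xi$, that endpoint is $\varepsilon$-optimal.

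Let $U$ be the span of all nodes. Its dimension is bounded in terms of $m$ and $\varepsilon$. From now on we work in $U$ and project all messages onto it. Let $F_U\in\mathcal C$ be the restriction of $F$ to $\mathbb B\cap U$, minus its minimum there. It remains to find a point with $F_U\le3\varepsilon$.

*Step 2: obtaining a $k$-valued family.* Broadcast every point of a $\xi$-net of $\mathbb B\cap U$. Let $\mathcal V$ be the set of $G\in\mathcal C$ such that, at every net point, at least $m-q$ messages are within $\xi$ of $\nabla G$. This set is closed and contains $F_U$.

Since $(k+1)(m-q)>m$, among any $k+1$ members of $\mathcal V$ two have gradients within $2\xi$ of each other at a given net point. By smoothness, at any given point of the ball, two of them have gradients within $4\xi$.

For small enough $\xi$, every nonempty closed subset of $\mathcal C$ with this last property is within Hausdorff distance $\zeta$ of a $k$-valued subset of $\mathcal C$, in the $C^1$ norm. Otherwise, take counterexamples with $\xi\to0$. The nonempty closed subsets of a compact metric space form a compact space in the Hausdorff metric, so a subsequence converges. At each point, any $k+1$ members of the limit include two with equal gradients. The limit is thus $k$-valued, a contradiction.

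The server chooses such a family $\mathcal F$ for $\mathcal V$. Some $\tilde F\in\mathcal F$ is within $\zeta$ of $F_U$ in both value and gradient. No further rounds are used.

*Step 3: drawing the list.* Let $X$ consist of $\lceil2^{B'+1}\rceil$ independent draws from the distribution of Theorem 2. With probability at least $1-e^{-2}>6/7$, some $p^*\in X$ has $\tilde F(p^*)\le2\varepsilon$, and hence $F_U(p^*)\le2\varepsilon+\zeta$. This proves the bound on $\Lambda(\varepsilon)$.

*Step 4: searching the list.* Take the point $x$ of Lemma 6 for the current $X$. The gradients of $\mathcal F$ at $x$ span a space of dimension at most $k$. Evaluate $F$ at $x$, and at $x+\sqrt\xi\,e$ for each $e$ in an orthonormal basis of that space.

The finite differences estimate the projection of $\nabla F_U(x)$ onto the space with error at most $\frac52\sqrt{k\xi}$, which is at most $\zeta$ for small $\xi$. The gradient $\nabla F_U(x)$ is within $\zeta$ of the space, so the estimate is within $2\zeta$ of it. Let $g$ be the gradient of $\mathcal F$ at $x$ that is closest to the estimate. Then $\|g-\nabla F_U(x)\|\le5\zeta$.

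Delete every $p\in X$ with $\langle g,p-x\rangle\ge0$. By Lemma 6, this removes at least a fraction $1/k$ of $X$. By convexity, each deleted point satisfies $F_U(p)\ge F_U(x)-10\zeta$. The list becomes empty after $O(kB')$ cuts, and each cut uses at most $k+1$ evaluations.

*Step 5: the output.* The cut that deletes $p^*$ is made at a point with $F_U\le2\varepsilon+11\zeta$. The cut point with the smallest evaluated loss therefore has
$$F_U\le2\varepsilon+11\zeta+2\xi\le3\varepsilon.$$
The total number of evaluations is $O(k^2B')=O_k(h^{3k+2})$. ∎
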